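\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\prob}{\textsc{Rec-APC}}
\newcommand{\bb}{\bm b}
\newcommand{\bP}{\bm P}
\newcommand{\bq}{\bm q}
\newcommand{\vs}{V^\star}
\newcommand{\ks}{k^\star}

\title{Churn-Aware Recommendation under General Feedback:\\ Convergence and a Tight Bound on Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system that knows only population-level preferences must learn about an anonymous user during a session that any poor recommendation may end. Keinan and Ben-Porat (2025) proved that optimal policies are eventually constant in well-separated instances of their \prob{} model, where feedback is binary and the first dislike ends the session. They left open whether convergence survives richer feedback, which makes beliefs random.

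We extend their theorem to arbitrary finite feedback, provided that lower churn goes with higher lifetime value. Among sessions that last at least $n$ rounds, the fraction in which the recommendation changes after round $T$ is exponentially small in $T$, uniformly in $n$. This covers users who may stay after a dislike, and ordinal rating models. For engagement objectives and separation $c$, we bound the cumulative switching rate by $15/c^3$, and we show that the order $c^{-3}$ is attained already in \prob. Finally, a rating scale guarantees convergence in all well-separated instances if and only if its rewards are an affine function of its churn probabilities.
\end{abstract}

\section{Introduction}

When a recommender system (RS) cannot identify its users, each session starts from aggregated information: a list of user types, their frequencies, and their tastes. Everything else must be learned from feedback within the session. This learning is risky, because an unsuitable item may drive the user away. A basic question is whether an optimal RS ever stops changing its mind.

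Keinan and Ben-Porat~\cite{KB} studied this question in the \prob{} model, in which a user either likes an item and stays, or dislikes it and leaves. Their main result \cite[Theorem~2]{KB} says that the optimal policy is eventually constant whenever a parameter $c$, the \emph{separator} of the instance, is positive. In \prob{} all remaining users have given the same feedback, so the belief of the RS follows a single deterministic path. Their proof tracks this path.

Real users forgive some bad recommendations and express degrees of satisfaction. Beliefs then branch, and a user can mislead the RS for arbitrarily long. Establishing or ruling out convergence in this setting is posed as an open problem in the discussion section of~\cite{KB}. In this paper we address that problem. We also determine how often an optimal policy can switch in the original model.

\subsection{Our contribution}

We make three contributions. The first is a convergence theorem for general feedback. Every session ends, so an unconditional statement about late rounds would be vacuous. We therefore condition on the user remaining, as the deterministic model does implicitly. The theorem applies to \emph{aligned} instances, in which lower churn goes with higher lifetime value (Definition~\ref{def:aligned}). Its separation condition is weaker than that of~\cite{KB}.

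\begin{informal}[Informal statement of Theorem~\ref{thm:convergence}]
Among the users who reach round $n$, all but a fraction $C\theta^T$ receive a single category from round $T$ to round $n$. The constants $C$ and $\theta<1$ depend on neither $T$ nor $n$.
\end{informal}

In \prob{} this fraction is $0$ or $1$, so the theorem of~\cite{KB} is a special case.

The second contribution is quantitative. It concerns \emph{engagement} objectives, such as session length or the number of likes in \prob. The proof in~\cite{KB} implicitly bounds the number of switches in \prob{} by $O(c^{-5})$, through their Corollary~1 with $\delta=c^2/4$. We find the exact order.

\begin{informal}[Informal statement of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For engagement objectives and any feedback, the switching rates among remaining users sum to at most $15/c^3$. There are \prob{} instances in which every optimal policy switches $\Omega(c^{-3})$ times.
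\end{informal}

The third contribution marks the limits of convergence. Theorem~\ref{thm:scales} characterizes the rating scales on which convergence is guaranteed. On every other scale it fails for an open set of instances with two types and two categories.

\subsection{Related work}

\paragraph{Bayesian control and survival.}
With a fixed discount factor, long-run behavior is classically analyzed through martingale convergence of beliefs~\cite{Rothschild,EK}. That tool does not apply directly here, since beliefs conditioned on survival are not a martingale. Feinberg and Shwartz~\cite{FS} obtain ultimately stationary optimal policies in fully observed models with several discount factors. In reliability theory, a mixture of exponential lifetimes has a decreasing failure rate~\cite{Proschan}, which tends to that of the strongest subpopulation~\cite{BMS}. Our Propositions~\ref{prop:monotone} and~\ref{prop:geometric} are analogues of these facts for an optimally controlled population.

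\paragraph{Sequential recommendation with churn.}
Bandits that stop at the first failure go back to Berry and Viscusi~\cite{BV} and Berry and Fristedt~\cite{BF}. They show that a single arm is optimal when the arms are independent, under conditions on the discounting. Ben-Porat et al.~\cite{BCLLM} introduced departing bandits, where a dissatisfied user leaves with some probability. For two types, two categories and certain departure, they show that one switch suffices.

The closest work is~\cite{KB}, together with its earlier version~\cite{KB0}. We take from it the model, the separator, and one central idea: comparing an optimal policy with the policy that repeats the current category turns the value into a bounded, increasing potential. We apply this idea to the whole population of remaining users instead of a single belief. Our proofs are self-contained.

\section{Problem Definition}

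In this section we define the model, fix notation for the users who remain, and introduce aligned instances.

\subsection{The Model}

An instance is a tuple $\langle M,K,Y,\bq,\bP,r\rangle$. The finite sets $M$, $K$ and $Y$ contain the \emph{user types}, \emph{categories} and \emph{feedback values}, with $|K|\ge2$. The prior $\bq\in\Delta(M)$ is strictly positive.

\paragraph{User session.}
A user arrives with a hidden type $\omega\sim\bq$. In round $t=1,2,\dots$ the RS recommends a category $k_t$. If $k_t=k$ and $\omega=m$, the RS earns expected reward $r(k,m)$, and the user gives feedback $y$ \emph{and stays} with probability $\bP(k,m,y)$, independently of the past. The user leaves with the remaining \emph{churn probability}
\[
h(k,m)=1-\sum_{y\in Y}\bP(k,m,y).
\]
We assume that all entries of $h$ are positive and that every type has a category with $h(k,m)<1$. Rows of $h$ correspond to categories and columns to types. We write $N$ for the round in which the user leaves. \prob{} is the case $|Y|=1$ and $r=1-h$.

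\paragraph{Policies and values.}
A policy $\pi$ maps each \emph{history} $(y_1,\dots,y_{t-1})$ to a category $k_t$. Its value at a belief $\bb\in\Delta(M)$ is $V^\pi(\bb)=\E\sum_{t\le N}r(k_t,\omega)$, where $\omega\sim\bb$. Policies form a compact space on which the value is continuous, so the maximum $\vs(\bb)$ is attained. A policy is \emph{optimal} if it attains $\vs(\bq)$. The \emph{lifetime value} of recommending $k$ forever to type $m$ is
\[
v(k,m)=r(k,m)/h(k,m).
\]

\begin{observation}\label{obs:basic}
For every policy, $V^\pi(\bb)=\E[v(k_N,\omega)]$. Consequently:
\begin{enumerate}
\item[(i)] $\vs(\bb)\ge\sum_m\bb(m)v(k,m)$ for every $k$.
\item[(ii)] Adding a constant to a column of $v$ does not change the optimal policies.
\item[(iii)] If $k$ is the unique maximizer of $v(\cdot,m)$ and $\bb(m)$ is close enough to $1$, every policy that is optimal at $\bb$ starts with $k$.
\end{enumerate}
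\end{observation}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
Since $r=hv$, round $t$ contributes $\E[\mathbf 1_{N=t}\,v(k_t,\omega)]$. This gives the formula, (i) and (ii). Starting with $k'\ne k$ loses at least $h(k',m)(v(k,m)-v(k',m))>0$ on type $m$, compared with repeating $k$. The other types contribute $O(1-\bb(m))$, which gives (iii).
\end{proof}

\subsection{Bayesian Updates and Remaining Users}

If the user stays after category $k$ and gives feedback $y$, the new belief is proportional to $\bb(m)\bP(k,m,y)$. Fix an optimal policy, and let $\bb_t$ be the random belief at the start of round $t$. After any history of positive probability, the continuation of the policy is optimal at $\bb_t$.

Let $S_t=\PP(N\ge t)$, and let $\PP_t$ and $\E_t$ denote probability and expectation given $N\ge t$. We abbreviate
\[
h_t=h(k_t,\omega),\qquad v_t=v(k_t,\omega),\qquad \bar h_t=\E_t h_t,\qquad V_t=\E_t\vs(\bb_t).
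\]
Thus $V_t$ is the expected future reward from a user who reaches round $t$. Splitting off that round gives
\begin{equation}\label{eq:bellman}
S_{t+1}=(1-\bar h_t)S_t,\qquad V_t=\E_t[h_tv_t]+(1-\bar h_t)V_{t+1}.
\end{equation}
The \emph{switching rate} is $s_t=\PP_{t+1}(k_{t+1}\ne k_t)$. In \prob, $\sum_t s_t$ is the number of switches in the infinite sequence of recommendations.

\subsection{Aligned Instances and Illustrating Examples}

\begin{definition}[Alignment]\label{def:aligned}
An instance is \emph{aligned} if $v(k,m)=f(h(k,m))+\beta(m)$ for some strictly decreasing function $f$ and some $\beta:M\to\mathbb R$. It is an \emph{engagement instance} if one can take $f(x)=\alpha/x$ with $\alpha>0$.
\end{definition}

The definition involves only $h$ and $r$. It places no restriction on what the feedback reveals.

\begin{example}[Session length and likes]
Maximizing session length means $r\equiv1$, which gives an engagement instance for any feedback. Next, suppose that type $m$ likes category $k$ with probability $p(k,m)<1$, and leaves after a dislike with probability $\lambda(m)>0$. If the reward counts likes, then $h=\lambda(1-p)$ and $v=1/h-1/\lambda(m)$. This is again an engagement instance, and $\lambda\equiv1$ gives \prob.
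\end{example}

\begin{example}[Ratings]\label{ex:ratings}
A \emph{rating scale} is an ordered set $Y$ with nondecreasing rewards $R(y)\ge0$ and nonincreasing churn probabilities $\lambda(y)\in[0,1]$, neither of them constant. An instance on the scale specifies rating distributions $F(k,m,\cdot)$ and sets
\[
\bP(k,m,y)=F(k,m,y)(1-\lambda(y)),\qquad r(k,m)=\sum_yF(k,m,y)R(y).
\]
In the ordered logit and probit models, the rating is obtained by adding noise to an affinity between $k$ and $m$ and applying fixed thresholds. A higher affinity strictly raises $r$ and strictly lowers $h$, so these instances are aligned on every scale.
\end{example}

By Observation~\ref{obs:basic}(ii), we take $\beta=0$ whenever we analyze an aligned instance. In such an instance $S_t>0$ for all $t$, from any initial belief. Indeed, $S_t>0=S_{t+1}$ would give $h_t=1$ almost surely under $\PP_t$, and hence $V_t=f(1)$. But every type has a category with $h<1$, so Observation~\ref{obs:basic}(i) gives $\vs>f(1)$ everywhere.

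\section{Warm-Up: A Cubic Bound for Engagement Instances}

We begin with engagement instances, where a short argument gives explicit constants. The following is the separator of~\cite{KB}, written in terms of churn.

\begin{definition}[Separator]
The \emph{separator} $c$ is the largest number such that any two entries in a row of $h$ differ by at least $c$, the two smallest entries in each column differ by at least $c$, and all entries are at least $c$. The instance is \emph{well-separated} if $c>0$. In that case the minimizer $\ks(m)$ of $h(\cdot,m)$ is the \emph{favorite} category of type $m$.
\end{definition}

\begin{theorem}\label{thm:upper}
In a well-separated engagement instance, every optimal policy satisfies
\[
\sum_{t\ge1}\PP_t\bigl(k_t\ne\ks(\omega)\bigr)\le\frac7{c^3}
\qquad\text{and}\qquad
\sum_{t\ge1}s_t\le\frac{15}{c^3}.
\]
\end{theorem}

These bounds do not depend on the prior, the feedback, or the number of categories. The proof charges every recommendation of a non-favorite category to a decrease in $1/V_t$.

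\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After rescaling we may assume $r\equiv1$. Then $H_t=1/V_t$ lies in $[c,1)$. Fix $t$ and put $x=H_t$. Equation~\eqref{eq:bellman} reads $V_t=1+(1-\bar h_t)V_{t+1}$, or equivalently
\begin{equation}\label{eq:H}
H_t-H_{t+1}=\frac{x(\bar h_t-x)}{1-x}.
\end{equation}
Define $\Phi(\bb,k)=\sum_m\bb(m)h(k,m)-2x+x^2\vs(\bb)$, so that $\E_t\Phi(\bb_t,k_t)=\bar h_t-x$. By Observation~\ref{obs:basic}(i), for every category $k'$,
\begin{equation}\label{eq:Phi}
\Phi(\bb,k)\ge\sum_m\bb(m)\left[h(k,m)-h(k',m)+\frac{(h(k',m)-x)^2}{h(k',m)}\right].
\end{equation}
Let $\hat m$ be a most likely type under $\bb$, and let $\delta=1-\bb(\hat m)$.

First take $k'=k$. All types but at most one have $z:=|h(k,m)-x|\ge c/2$. For those types, $xz^2/h(k,m)\ge xz^2/(x+z)\ge c^2/6$, because the middle expression increases in $x$ and in $z$. Hence $x\Phi\ge c^2\delta/6$.

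If $k\ne\ks(\hat m)$, also take $k'=\ks(\hat m)$ in~\eqref{eq:Phi}. This gives $\Phi\ge(1-\delta)c-\delta(1-c)=c-\delta$. Using this bound when $\delta\le6c/7$, and the previous one otherwise, we get $x\Phi\ge c^3/7$.

Whether or not $k=\ks(\hat m)$, it follows that $\bb(\{m:\ks(m)\ne k\})\le7c^{-3}x\Phi(\bb,k)$. Averaging over histories and using~\eqref{eq:H},
\[
e_t:=\PP_t(k_t\ne\ks(\omega))\le7c^{-3}x(\bar h_t-x)=7c^{-3}(1-x)(H_t-H_{t+1}).
\]
In particular $H_t$ is nonincreasing and $\bar h_t\ge x$. The first claim follows by telescoping.

Now let $e_t'=\PP_{t+1}(k_t\ne\ks(\omega))$. Then $e_t'(1-\bar h_t)\le e_t$, so $e_t'(1-x)\le e_t+(\bar h_t-x)$. By~\eqref{eq:H},
\[
e_t'\le(7c^{-3}+x^{-1})(H_t-H_{t+1})\le8c^{-3}(H_t-H_{t+1}).
\]
A switch requires a non-favorite category in one of its two rounds. Thus $s_t\le e_t'+e_{t+1}$, and the second claim follows.
\end{proof}

\section{Convergence of Optimal Policies}

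Theorem~\ref{thm:upper} looks at each round through the users who reach that round. We now prove a statement about entire long sessions, for all aligned instances. Subsection~\ref{sub:prelim} introduces the separation condition. Subsections~\ref{sub:population} and~\ref{sub:long} establish the auxiliary propositions, and Subsection~\ref{sub:main} combines them.

\subsection{Preliminaries: Weak Separation}\label{sub:prelim}

\begin{definition}[Weak separation]
An entry of $h$ is \emph{transient} if it is not a minimum of its column and its value appears only once in its row. An instance is \emph{weakly separated} if every entry whose value appears more than once in its column is transient.
\end{definition}

Well-separated instances are weakly separated. So is every instance in which each type ranks the categories strictly, even if some categories cannot tell types apart. Some condition on ties is needed, as the next example shows. Its mechanism resembles the cycles of misspecified learning found by Nyarko~\cite{Nyarko}.

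\begin{example}
Let $M=\{0,1,2\}$, $K=Y=\{1,2\}$ and $r\equiv1$. Under category $k$, type $0$ stays with probability $1/2$ and then reports $3-k$. Type $m\in\{1,2\}$ stays with probability $1/3$ if $k=m$ and $1/6$ otherwise, and then reports $m$ with probability $9/10$.

Type $0$ has the same value under all policies. Applying Observation~\ref{obs:basic}(iii) to the other two types, an optimal policy recommends $k$ whenever $\bb(k)/\bb(3-k)$ is large. However, each recommendation of $k$ to a remaining user of type $0$ multiplies this ratio by $2/9$. Such a user therefore sees infinitely many switches, and $\PP_n(\omega=0)\to1$.
\end{example}

For the rest of this section, fix an aligned, weakly separated instance and an optimal policy. Let $x,x'$ range over the pairs of distinct values taken by $h$, and set
\[
D=\max|f(x)-f(x')|,\qquad \gamma=\min|f(x)-f(x')|,\qquad \kappa=\min\,(x-x')(f(x')-f(x)).
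\]
Then $0<\gamma,\kappa\le D$. Let $\theta=1-\kappa/(2D)$, let $h_{\min}$ be the smallest entry of $h$, and write $\Delta_t=V_{t+1}-V_t$.

\subsection{Analysis of the Remaining Population}\label{sub:population}

The value of an individual belief can fall after unfavorable feedback. Its average over the remaining users cannot.

\begin{proposition}\label{prop:monotone}
For every $t$ and every set $U\subseteq(0,1]$,
\[
\Delta_t\ \ge\ h_{\min}\,(V_t-\E_tv_t)+\kappa\,\PP_t(h_t\in U)\,\PP_t(h_t\notin U).
\]
Both terms on the right are nonnegative, and $\sum_t\Delta_t\le D$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Observation~\ref{obs:basic}(i), applied with $k=k_t$ after each history, gives $V_t\ge\E_tv_t$. Rearranging~\eqref{eq:bellman},
\[
(1-\bar h_t)\Delta_t=\bar h_t(V_t-\E_tv_t)-\operatorname{Cov}_t(h_t,v_t).
\]
If $h'$ is an independent copy of $h_t$ under $\PP_t$, then
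\[
-\operatorname{Cov}_t(h_t,v_t)=\tfrac12\E_t\bigl[(h_t-h')(f(h')-f(h_t))\bigr]\ge\tfrac\kappa2\,\PP_t(h_t\ne h')\ge\kappa\,\PP_t(h_t\in U)\,\PP_t(h_t\notin U).
\]
The inequality follows since $0<1-\bar h_t\le1$. Finally, every $V_t$ lies between the smallest and largest entries of $v$, by Observation~\ref{obs:basic}.
\end{proof}

The potential therefore grows as long as the remaining users have different churn probabilities. The same heterogeneity also bounds the distance of the potential from its limit, which yields a geometric rate.

\begin{proposition}\label{prop:geometric}
There is a value $\eta<1$ of $h$ such that $V_t\uparrow f(\eta)$, and both $\Delta_t$ and $p_t:=\PP_t(h_t\ne\eta)$ are $O(\theta^t)$. Moreover, $S_t/(1-\eta)^t$ has a finite positive limit.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:geometric}]
Let $\eta_t$ be a most likely value of $h_t$ under $\PP_t$. Its probability is at least $1/(|K||M|)$. Since $\Delta_t\to0$, Proposition~\ref{prop:monotone} with $U=\{\eta_t\}$ shows that this probability tends to $1$, and that $V_t-\E_tv_t\to0$. Hence $f(\eta_t)\to\lim V_t$. As $f$ is injective and $h$ takes finitely many values, $\eta_t$ eventually equals a constant $\eta$, and $V_t\uparrow f(\eta)$. The case $\eta=1$ is excluded because then $V_1>f(1)$.

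For large $t$ we have $p_t\le1/2$, so $\Delta_t\ge\kappa p_t/2$. Therefore
\[
f(\eta)-V_t\le f(\eta)-\E_tv_t\le Dp_t\le(2D/\kappa)\Delta_t.
\]
This rearranges to $f(\eta)-V_{t+1}\le\theta\,(f(\eta)-V_t)$. It follows that $\Delta_t\le f(\eta)-V_t=O(\theta^t)$ and $p_t=O(\theta^t)$. Finally, $S_t=\prod_{u<t}(1-\bar h_u)$ has positive factors, and $|\bar h_u-\eta|\le p_u$ is summable.
\end{proof}

\subsection{Conditioning on Long Sessions}\label{sub:long}

A history that is rare in round $t$ could still be typical among much longer sessions, if the users who produce it stay unusually long. The next proposition rules this out uniformly.

\begin{proposition}\label{prop:uniform}
There is a constant $C_0$ such that, for all $n\ge t$ and every history of positive probability leading to round $t$,
\[
\PP(N\ge n\mid\text{the history})\le C_0(1-\eta)^{n-t}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
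The continuation policy is optimal at the current belief. The proofs of Propositions~\ref{prop:monotone} and~\ref{prop:geometric} did not use the positivity of the prior, so they apply to it. We mark its quantities with primes. Since $S_{t+j-1}\ge\PP(\text{the history})\,S'_j$ for all $j$, we must have $\eta'\ge\eta$. Thus, for every $j$,
\[
\E'_jv'_j\le V'_j\le f(\eta')\le f(\eta).
\]
Let $z_j=\PP'_j(h'_j<\eta)$. The last display implies $\gamma z_j-D(1-z_j)\le0$, so $1-z_j\ge\gamma/(2D)$. Proposition~\ref{prop:monotone} with $U=(0,\eta)$ now gives $\Delta'_j\ge\kappa\gamma z_j/(2D)$, and hence $\sum_jz_j\le2D^2/(\kappa\gamma)$. Since $\bar h'_j\ge\eta-z_j$,
\[
\prod_{j=1}^{n-t}(1-\bar h'_j)\le(1-\eta)^{n-t}\exp\left(\frac{2D^2}{\kappa\gamma(1-\eta)}\right).\qedhere
\]
\end{proof}

\subsection{Convergence in Aligned Instances}\label{sub:main}

We can now state and prove the main result.

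\begin{theorem}\label{thm:convergence}
Fix an aligned, weakly separated instance and an optimal policy. There is $C<\infty$ such that, for all $n\ge T\ge1$,
\[
\PP\bigl(k_T=k_{T+1}=\dots=k_n\ \big|\ N\ge n\bigr)\ \ge\ 1-C\theta^T,
\]
where $\theta<1$ depends only on $h$ and $f$. If the instance is well-separated, the same holds for the event $k_T=\dots=k_n=\ks(\omega)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $B_t$ be the event that $h_t=\eta$ and the entry $(k_t,\omega)$ is transient. Fix a history with belief $\bb$ and recommendation $k$. Suppose that row $k$ has a transient entry $(k,m)$ of value $\eta$. Then $m$ is the only type with $h(k,m)=\eta$, and some $k'$ has $v(k',m)\ge v(k,m)+\gamma$. Observation~\ref{obs:basic}(i) for $k'$ gives
\[
\vs(\bb)-\sum_{m'}\bb(m')v(k,m')\ge\gamma\,\bb(m)-D(1-\bb(m)).
\]
Here $\bb(m)$ and $1-\bb(m)$ are the conditional probabilities of $B_t$ and of $\{h_t\ne\eta\}$. If row $k$ has no such entry, then $B_t$ is impossible and the left side is still nonnegative. Averaging over histories and applying Propositions~\ref{prop:monotone} and~\ref{prop:geometric},
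\[
\gamma\,\PP_t(B_t)\le V_t-\E_tv_t+Dp_t\le\Delta_t/h_{\min}+Dp_t=O(\theta^t).
\]

If $k_{t+1}\ne k_t$ and $h_t=h_{t+1}=\eta$, then $\eta$ appears twice in column $\omega$. By weak separation, $B_t$ occurs. Since $S_t/S_{t+1}$ is bounded,
\[
s_t\le p_{t+1}+\frac{S_t}{S_{t+1}}\bigl(p_t+\PP_t(B_t)\bigr)=O(\theta^t).
\]
Whether $k_{t+1}\ne k_t$ is determined by the history leading to round $t+1$. Propositions~\ref{prop:geometric} and~\ref{prop:uniform} thus give, uniformly in $n>t$,
\[
\PP_n(k_{t+1}\ne k_t)\le\frac{S_{t+1}\,s_t\,C_0(1-\eta)^{n-t-1}}{S_n}=O(\theta^t).
\]
Summing over $T\le t<n$ proves the first claim. In a well-separated instance every non-favorite entry is transient. Hence $\PP_n(k_n\ne\ks(\omega))\le p_n+\PP_n(B_n)=O(\theta^n)$, which proves the second.
\end{proof}

\section{A Matching Lower Bound}

In this section we show that both bounds of Theorem~\ref{thm:upper} have the right order, already in \prob. We first give a condition under which the myopic recommendation is optimal. We then build an instance whose myopic path avoids every favorite category for $\Omega(c^{-3})$ rounds. A final perturbation turns these rounds into switches.

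We write $\bP(k,m)=1-h(k,m)$ and regard a policy as a sequence $\sigma=(\sigma_t)_{t\ge1}$. Let $L_t(m)$ be the expected number of rounds from round $t$ onward for a user of type $m$ who reaches it. Then $L_t=1+\bP(\sigma_t,\cdot)L_{t+1}$, and the objective is to maximize $\E_{\bb}L_1$, where $\E_{\bb}$ averages over types.

\subsection{When Myopic Recommendations Are Optimal}

\begin{lemma}\label{lem:myopic}
For every $A\ge1$ there is $\varepsilon\in(0,1/(4A)]$ with the following property. Let $\bP(k,\cdot)=\varepsilon w_k$ with $0\le w_k\le A$. Fix a belief $\bb$ and a category $j$, and put $\mu=\E_{\bb}w_j$ and $g_k=\mu-\E_{\bb}w_k$. Suppose that $\mu\ge1/A$, that $g_k>0$ for all $k\ne j$, and that for some $\xi>0$,
\begin{align}
\E_{\bb}(w_k-\mu)^2&\le A(g_k+\xi)&&\text{for all }k,\label{eq:condA}\\
\E_{\bb}\bigl[|w_k-w_j|\,|w_{k'}-\mu|\bigr]&\le Ag_k(1+g_{k'}/\xi)&&\text{for all }k\ne j\text{ and all }k'.\label{eq:condB}
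\end{align}
Then every policy that is optimal at $\bb$ starts with $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:myopic}]
Let $\sigma$ be optimal at $\bb$. Put $p=\varepsilon\mu\le1/4$, $\bar L=1/(1-p)$ and $z_t=\varepsilon(w_{\sigma_t}-\mu)$. All $L_t$ lie in $[1,2]$. From $L_t-\bar L=p(L_{t+1}-\bar L)+z_tL_{t+1}$ we obtain
\begin{equation}\label{eq:expand}
L_t-\bar L=\sum_{u\ge t}p^{u-t}z_uL_{u+1}.
\end{equation}
Applying this twice gives
\[
L_1-\bar L=\bar L\sum_tp^{t-1}z_t+\sum_{t<u}p^{u-2}z_tz_uL_{u+1}.
\]
We have $2p^{u-2}|z_tz_u|\le p^{(u-t)/2-1}(p^{t-1}z_t^2+p^{u-1}z_u^2)$, so the double sum is at most $4p^{-1/2}\sum_tp^{t-1}z_t^2$. On the other hand, comparison with repeating $j$ and Jensen's inequality give $\E_{\bb}L_1\ge\bar L$. With $\Gamma=\sum_tp^{t-1}g_{\sigma_t}$, condition~\eqref{eq:condA} therefore yields $\Gamma\le4A^{3/2}\sqrt\varepsilon\,(\Gamma+2\xi)$. For small $\varepsilon$ this means $\Gamma\le16A^{3/2}\sqrt\varepsilon\,\xi$.

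Suppose that $\sigma_1=k\ne j$. Replacing $\sigma_1$ by $j$ changes the objective by $\varepsilon\,\E_{\bb}[(w_j-w_k)L_2]$. By~\eqref{eq:expand} and~\eqref{eq:condB},
\[
\E_{\bb}[(w_j-w_k)L_2]\ge\bar Lg_k-2\varepsilon Ag_k\sum_{u\ge2}p^{u-2}\Bigl(1+\frac{g_{\sigma_u}}\xi\Bigr)\ge g_k\bigl(1-4A\varepsilon-32A^{7/2}\sqrt\varepsilon\bigr).
\]
This is positive for small $\varepsilon$, contradicting optimality.
\end{proof}

\subsection{The Construction}

The belief will be dominated in turn by $n$ \emph{major} types. Meanwhile, a rotating family of \emph{minor} types keeps a total weight of order $1/n$. That weight is enough to deter the RS from the favorite category of the dominant type. It is also small enough that the potential typically grows by only order $n^{-3}$ per round.

We choose a large integer $B$, then a large integer $J$, then a small $\delta>0$, and finally let $n\to\infty$. In the rest of this section, constants in $O(\cdot)$ are absolute. Constants in $\lesssim$ and $\gtrsim$, and the rate in $o(1)$, may depend on $B,J,\delta$.

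The intended schedule consists of \emph{phases} $j=0,\dots,n^2-1$, each lasting $Jn$ rounds. Phase $j$ belongs to \emph{stage} $\lfloor j/n\rfloor$. We measure time $\tau\in[0,n^2)$ in phases, so round $t+1$ takes place at $\tau=t/(Jn)$.

\paragraph{Types.}
Each type $m$ has an \emph{exponent} $u_j(m)$ in phase $j$. The major types are $a=0,\dots,n-1$, with
\[
u_j(a)=\tfrac29\,\varphi\bigl(a-\lfloor j/n\rfloor\bigr),\qquad\varphi(d)=\min\{d,2d\}.
\]
For the minor types, start from
\[
\psi(d)=2d-1\quad(1\le d\le4n),\qquad\psi(d)=2Bd-1\quad(-4n\le d\le0).
\]
Whenever $z$ is a value of $\psi$ and $-z$ is not, append $-z$ as a new value, at the right end if it is positive and at the left end otherwise. Now $\psi$ is defined on an integer interval $I$ of size $O(n)$. Its values are distinct odd integers that sum to zero, and they are positive exactly when $d\ge1$. Extend $\psi$ periodically. For every integer $d$,
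\begin{equation}\label{eq:psi}
|\psi(d)|\le1+2B\min\{|d|,4n\}.
\end{equation}
The minor types are the residues $i$ modulo $|I|$, with $u_j(i)=\psi(i-j)$.

\paragraph{Masses and prior.}
Define continuous \emph{masses} $x_\tau(m)>0$ by $\frac{d}{d\tau}\log x_\tau(m)=u_{\lfloor\tau\rfloor}(m)$. Normalize them so that major type $a$ has mass $1$ throughout stage $a$, and minor type $i$ has mass $\delta/n$ at integer times $\tau\equiv i$. The latter is consistent because $\psi$ sums to zero. The prior is proportional to $x_0$.

At a time $\tau$ in phase $j$ and stage $a$, the \emph{offset} of minor type $i$ is the element $d\in I$ congruent to $i-j$. The definitions give the following.
\begin{enumerate}
\item[(M1)] Major type $a$ has mass $1$. Types $a-1$ and $a+1$, if they exist, have masses $e^{-\frac49(\tau-an)}$ and $e^{-\frac29((a+1)n-\tau)}$. Every other major type has mass at most $e^{-2n/9}$. So the total major mass lies in $[1,2+o(1)]$.
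\item[(M2)] In units of $\delta/n$, the minor type with offset $d$ has mass at most $e^{1-|d|}$, and at most $e^{-2B-|d|}$ if $d\le-2$. Offsets $-1$, $0$ and $1$ have masses $e^{-1-(2B+1)(\tau-j)}$, $e^{-(\tau-j)}$ and $e^{-(j+1-\tau)}$.
\end{enumerate}
We call the major types other than $a-1,a,a+1$, and the minor types with $|d|>n$, \emph{negligible}. Their contributions to all sums and derivatives below are exponentially small in $n$.

\paragraph{Categories.}
There is one category for each phase. Let $\hat w_j(m)=\exp(u_j(m)/(Jn))$. This is $1+O(B/J)$, and we take $J$ so large that it lies in $[0.99,1.01]$. Set
\[
w_j=\rho_j\hat w_j,\qquad Z_j(\tau)=\sum_mx_\tau(m)\hat w_j(m)\in[0.9,2.1],\qquad\tau_j=j+1-\frac1{2Jn},
\]
where $\rho_0=1$ and $\rho_{j+1}Z_{j+1}(\tau_j)=\rho_jZ_j(\tau_j)$. Thus categories $j$ and $j+1$ tie halfway between the last round of phase $j$ and the first round of phase $j+1$.

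Each type $m$ also has a \emph{private} category. Its $w$-entry at $m$ is $\max_jw_j(m)+\delta/(100n)$. Its other entries are distinct multiples of $1/(4|M|)$ in $[0,1/4]$. Finally, $\bP=\varepsilon w$ for a constant $\varepsilon$ chosen below. If the RS recommends category $j$ throughout each phase $j$, its belief at time $\tau$ is proportional to $x_\tau$.

\subsection{Optimal Policies Follow the Schedule}

We compare consecutive categories through $\ell_j(\tau)=Jn\,\bigl(1-Z_{j+1}(\tau)/Z_j(\tau)\bigr)$.

\begin{lemma}\label{lem:crossing}
There is an absolute constant $c_1>0$ such that the following holds for $0\le j\le n^2-2$. Put $\nu_j=1$ if phase $j$ ends a stage, and $\nu_j=2B\delta/n$ otherwise. Then $0<\ell_j(\tau_j)\le\nu_j$, and
\[
\operatorname{sign}(\tau_j-\tau)\,\bigl(\ell_j(\tau)-\ell_j(\tau_j)\bigr)\ge c_1\nu_j\min\{1,|\tau-\tau_j|\}.
\]
The inequality holds for all $\tau$ if phase $j$ ends a stage, and for $|\tau-j|\le2n$ otherwise.
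\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:crossing}]
By the mean value theorem,
\begin{equation}\label{eq:ell}
\ell_j(\tau)=\frac1{Z_j(\tau)}\sum_m\vartheta_m\,x_\tau(m)\bigl(u_j(m)-u_{j+1}(m)\bigr),
\end{equation}
where $\vartheta_m$ lies between $\hat w_j(m)$ and $\hat w_{j+1}(m)$ and does not depend on $\tau$.

\paragraph{Phase $j$ does not end a stage.}
The major types drop out of the sum. For $|\tau-j|\le2n$, every non-negligible minor type has a representative $i\in(j-4n,j+4n]$. On this range, $u_j(i)-u_{j+1}(i)$ equals $2B$ for $i\le j$ and $2$ for $i>j$. Hence $\ell_j/\nu_j=(X+E)/Z_j$, where
\[
X(\tau)=\frac n\delta\sum_{j-4n<i\le j}\vartheta_i\,x_\tau(i)
\]
and $E=O(1/B)$ by (M2). On $(j,j+2)$, the types $j<i\le j+4n$ have offsets $d\ge0$ and exponents of size at most $2d+1$, so also $E'=O(1/B)$ there. We take $B$ so large that both bounds are below $0.01$.

By (M2), $X(\tau_j)\in[0.36,0.38]$ for large $B$ and $n$. Therefore $\ell_j(\tau_j)/\nu_j\in[0.16,0.44]$. For $\tau<j$, offsets $0$ and $1$ both contribute to $X$, so $X\ge0.99\cdot2e^{-1/2}\ge1.2$ and $\ell_j/\nu_j\ge0.5$. Whenever $X\le0.1$ we have $\ell_j/\nu_j\le0.13$, and by (M2) this covers all $\tau\ge j+2$.

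On $[j,j+2]$, all types in $X$ have exponent at most $-1$, so $X'\le-X$. It thus remains to treat the initial subinterval on which $X\ge0.1$, which contains $\tau_j$. There $(\log(X+E))'\le-3/4$. Also $(\log Z_j)'\ge-4/9-o(1)\ge-1/2$ by (M1) and (M2). So $(\log\ell_j)'\le-1/4$ and $\ell_j/\nu_j\ge0.04$ on this subinterval, which proves the claim.

\paragraph{Phase $j$ ends a stage.}
Write $j+1=an$. The difference $u_j-u_{j+1}$ equals $4/9$ on major types below $a$, and $2/9$ on the other major types. By (M1), the share of the former in the total major mass is $\chi(\tau-an)+o(1)$, uniformly in $\tau$, where
\[
\chi(z)=\frac1{1+e^{2z/9}}\quad(z\le0),\qquad\chi(z)=\frac1{1+e^{4z/9}}\quad(z\ge0).
\]
By~\eqref{eq:psi} and (M2), the minor types contribute $O(B\delta)$ to~\eqref{eq:ell}. Thus
\[
\ell_j(\tau)=\tfrac29\bigl(1+\chi(\tau-an)\bigr)+O(B/J+B\delta)+o(1).
\]
The function $\chi$ decreases, $\chi(0)=1/2$, and $|\chi(\pm1)-1/2|\ge0.05$. For large $J$ and small $\delta$, this gives the bound on $\ell_j(\tau_j)$ and settles the case $|\tau-an|\ge1$.

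For $|\tau-an|\le1$, the types other than the major types $a-1$ and $a$ contribute $o(1)$ to the sum in~\eqref{eq:ell}, to $Z_j$, and to their derivatives, again by~\eqref{eq:psi} and (M2). On these two types, $\vartheta$ and $\hat w_j$ are $1+o(1)$. Hence $\ell_j'=\frac29\chi'(\tau-an)+o(1)$, which is below a negative absolute constant.
\end{proof}

\begin{proposition}\label{prop:schedule}
For a suitable constant $\varepsilon$ and all large $n$, the instance has separator $c\gtrsim1/n$, and the favorite of each type is its private category. Every optimal policy follows the schedule during its first $Jn^3$ rounds.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
We have $\rho_j/\rho_{j+1}=1-\ell_j(\tau_j)/(Jn)$. By Lemma~\ref{lem:crossing}, $\log\rho_j$ increases by $O(\delta/n^2)$ per phase within a stage, and by $O(1/n)$ between stages. Hence $0.99\le w_j\lesssim1$.

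Fix a round of the schedule, at time $\tau$ in phase $j$ and stage $a$, and let $\bb$ be proportional to $x_\tau$. We verify the hypotheses of Lemma~\ref{lem:myopic} with $\xi=n^{-2}$ and a constant $A$ independent of $n$ and of the round. The claim about optimal policies then follows by induction on the round.

\paragraph{Gaps of phase categories.}
Let $\Lambda_k=\log(\rho_kZ_k(\tau))$. Since $\ell_k=O(1)$ by~\eqref{eq:ell},
\[
\Lambda_k-\Lambda_{k+1}=(1+o(1))\,\frac{\ell_k(\tau)-\ell_k(\tau_k)}{Jn}.
\]
We have $|\tau-\tau_k|\ge1/(2Jn)$ for all $k$, and $|\tau-\tau_k|\ge1$ unless $k\in\{j-1,j\}$. By Lemma~\ref{lem:crossing}, within stages $a-1,a,a+1$ every step away from $j$ lowers $\Lambda$. The first step lowers it by $\gtrsim n^{-3}$. Each later step, and each step between stages, lowers it by $\gtrsim n^{-2}$.

Each step into a more distant stage lowers $\Lambda$ by at least $c_1/(2Jn)$. Within a stage, $\hat w_k$ changes only on minor types, so $\Lambda_k$ varies by $O(\delta/n)$. We take $\delta$ so small that this is at most $c_1/(4Jn)$. Altogether, for every phase category $k\ne j$,
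\begin{equation}\label{eq:gaps}
g_k\gtrsim n^{-3}\ \text{ if $k=j\pm1$ lies in stage $a$},\qquad g_k\gtrsim|k-j|\,n^{-2}\ \text{ otherwise.}
\end{equation}

\paragraph{Gaps of private categories.}
Let $k$ be private to $m$. By (M2), two minor types have mass at least $\delta/(en)$, so $1-\bb(m)\ge\delta/(6n)$. Since $j$ has the largest mean among phase categories, $\mu\ge\bb(m)\max_{j'}w_{j'}(m)+0.99(1-\bb(m))$. Therefore
\[
g_k\ge0.74(1-\bb(m))-\frac\delta{100n}\ge\frac{1-\bb(m)}2\gtrsim\frac1n.
\]

\paragraph{Condition~\eqref{eq:condA}.}
Put $\Xi_k=1+n^2g_k$. As $g_k^2\lesssim g_k$, it suffices to show $\operatorname{Var}_{\bb}w_k\lesssim\Xi_k/n^2$. If $k$ is private to $m$, the variance is $\lesssim1-\bb(m)\lesssim g_k$. If $k$ is a phase category, then $1+|k-j|\lesssim\Xi_k$ by~\eqref{eq:gaps}. For the major types $a\pm1$ we have $|w_k(a\pm1)-w_k(a)|\lesssim1/n$. For a minor type $i$ with offset $d$, \eqref{eq:psi} gives
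\begin{equation}\label{eq:minor}
|w_k(i)-w_k(a)|\lesssim\min\{1,(1+|d|)\,\Xi_k/n\}.
\end{equation}
Using (M2) and $\min\{1,z\}^2\le z$, we obtain
\[
\operatorname{Var}_{\bb}w_k\le\E_{\bb}(w_k-w_k(a))^2\lesssim\frac1{n^2}+\frac1n\sum_de^{-|d|}\,\frac{(1+|d|)\,\Xi_k}n\lesssim\frac{\Xi_k}{n^2}.
\]

\paragraph{Condition~\eqref{eq:condB}.}
Let $\|\cdot\|$ be the $L^2(\bb)$ norm. By~\eqref{eq:condA}, $\|w_{k'}-\mu\|\lesssim\Xi_{k'}/n$. Unless $k=j\pm1$ lies in stage $a$, we have $g_k\gtrsim n^{-2}$. Then $\|w_k-w_j\|\lesssim\sqrt{g_k}\lesssim ng_k$, and the Cauchy--Schwarz inequality gives~\eqref{eq:condB}.

In the remaining case, $|w_k-w_j|\lesssim n^{-2}$ on major types, so these contribute $\lesssim\Xi_{k'}/n^3$. On a minor type $i$ with offset $d$,
\[
|w_k(i)-w_j(i)|\lesssim\frac{1+|d|}n,\qquad|w_{k'}(i)-\mu|\lesssim\frac{(1+|d|)\,\Xi_{k'}}n.
\]
The second bound holds for private $k'$ because $\Xi_{k'}\gtrsim n$. For a phase category it follows from~\eqref{eq:minor}, since $\bb(a)\ge1/3$ implies $|w_{k'}(a)-\mu|\lesssim\|w_{k'}-\mu\|$. By (M2), the minor types also contribute $\lesssim\Xi_{k'}/n^3$. As $g_k\gtrsim n^{-3}$, condition~\eqref{eq:condB} follows.

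\paragraph{Separation.}
In each phase, the major exponents are distinct multiples of $2/9$ and the minor exponents are distinct odd integers. Any two exponents thus differ by at least $1/9$, so the entries of $w_j$ differ by $\gtrsim1/n$. The same holds in private rows, as $|M|=O(n)$. In each column, the entry of the type's own private category exceeds all others by at least $\delta/(100n)$. Finally, $\varepsilon$ is a constant and $\varepsilon w\le1/4$.
\end{proof}

\subsection{From Long Exploration to Many Switches}

Proposition~\ref{prop:schedule} shows that the first bound of Theorem~\ref{thm:upper} is tight. For the second, we split each phase category into many nearby variants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ such that, for every sufficiently small $c>0$, some \prob{} instance with separator at least $c$ forces every optimal policy to switch at least $c_2/c^3$ times.
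\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the instance of Proposition~\ref{prop:schedule} with $n\gtrsim1/c$ and separator at least $2c$, and let $T=Jn^3$. For each integer $l$, let $\mathcal Z_l$ be a finite $(1/l)$-net of the unit sphere of $\mathbb R^M$. Replace each phase category $j$ by variants with rows $\bP(j,\cdot)+z/l$, for $z\in\mathcal Z_l$. For large $l$ this is a valid instance with separator at least $c$, since all favorites are private.

We claim that for large $l$, no optimal policy uses one category three times in a row within the first $T$ rounds. This gives at least $\lfloor(T-1)/2\rfloor$ switches, as required.

Suppose instead that, for infinitely many $l$, an optimal policy $\sigma^l$ uses one category in rounds $t,t+1,t+2\le T$. Project each variant to its original category. Along a subsequence, $t$ is fixed and the projected policies converge coordinatewise to a policy $\sigma$. The perturbation changes values by an amount that tends to zero uniformly over policies, so $\sigma$ is optimal in the original instance. By Proposition~\ref{prop:schedule}, the repeated category is eventually a variant $z_l$ of a fixed phase category $j$. We may assume $z_l\to z$.

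The objective is an affine function of the row used in any one round $u$. For $u\le T$, its gradient at $\sigma^l$ converges to the positive vector
\[
G_u(m)=\bq(m)\,L_{u+1}(m)\prod_{u'<u}\bP(\sigma_{u'},m),
\]
where $L$ refers to $\sigma$. For $u\in\{t,t+1,t+2\}$, optimality means that $z_l$ maximizes the inner product with this gradient over $\mathcal Z_l$. In the limit, $G_t$, $G_{t+1}$ and $G_{t+2}$ are all parallel to $z$. But $G_{u+1}(m)/G_u(m)=1-1/L_{u+1}(m)$ for $u\in\{t,t+1\}$. Hence $L_{t+1}$ and $L_{t+2}$ do not depend on the type. Neither does $\bP(j,\cdot)=(L_{t+1}-1)/L_{t+2}$, which contradicts separation.
\end{proof}

\section{Rating Scales That Guarantee Convergence}

Finally, we ask when a rating scale, as defined in Example~\ref{ex:ratings}, ensures convergence whatever the rating distributions are. Without alignment, the best category for a type may also be the one that drives that type away fastest. Staying is then evidence against the current recommendation, much as an unsuccessful look is evidence against the current location in optimal search~\cite{Matula}.

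\begin{theorem}\label{thm:scales}
Fix a rating scale $(Y,R,\lambda)$.
\begin{enumerate}
\item[(i)] If $R$ is an affine function of $\lambda$, every instance on the scale is an engagement instance. In particular, Theorems~\ref{thm:upper} and~\ref{thm:convergence} apply to all well-separated ones.
\item[(ii)] Otherwise, the scale has a nonempty open set of well-separated instances with $|M|=|K|=2$ on which convergence fails. For each of them there are $l\in\mathbb N$ and $p>0$ such that every optimal policy satisfies
\[
\PP(k_t=\dots=k_{t+l}\mid N\ge t+l)\le1-p\qquad\text{for all }t.
\]
\end{enumerate}
\end{theorem}

Every binary scale falls under (i), whereas a generic scale with three or more ratings falls under (ii).

\begin{proof}[Proof of Theorem~\ref{thm:scales}]
For (i), write $R=\alpha+\beta\lambda$. Monotonicity gives $\beta<0$, so $\alpha\ge\max R>0$. Averaging over ratings gives $r=\alpha+\beta h$, that is, $v=\alpha/h+\beta$.

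For (ii), the vectors $\mathbf 1,\lambda,R\in\mathbb R^Y$ are linearly independent. Let $F_0$ be the uniform distribution on $Y$, with churn probability $h_0\in(0,1)$ and lifetime value $v_0$. Choose $d\in\mathbb R^Y$ with $\langle d,\mathbf 1\rangle=0$, $\langle d,\lambda\rangle=1$ and $\langle d,R\rangle=v_0+1$. Let $M=K=\{1,2\}$, and for small $\varepsilon>0$ set $F(k,k,\cdot)=F_0+\varepsilon d$ and $F(k,3-k,\cdot)=F_0$. Then $h(k,k)=h_0+\varepsilon$, so the instance is well-separated, and $v(m,m)>v_0=v(3-m,m)$.

From now on, sums over $y$ are restricted to $\lambda(y)<1$. We have
\[
\zeta:=\max_k\sum_y\frac{\bP(k,k,y)^2}{\bP(k,3-k,y)}=1-h_0-2\varepsilon+O(\varepsilon^2)\ <\ 1-h_{\max},
\]
where $h_{\max}$ is the largest entry of $h$. Moreover, since $h(k,k)>h(k,3-k)$, some rating $y_k$ has $0<\bP(k,k,y_k)<\bP(k,3-k,y_k)$. We use only these strict inequalities, and they persist under small changes of $F$.

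We first show, by a standard drift argument, that beliefs do not escape to the vertices. Let $W(\bb)=\bb(1)^2/\bb(2)+\bb(2)^2/\bb(1)$. Since $W$ is homogeneous of degree one, if $\bb_t=\bb$ and $k_t=k$ then
\[
\E\bigl[\mathbf 1_{N>t}\,W(\bb_{t+1})\mid\text{the history}\bigr]=\sum_yW\bigl(\bb(1)\bP(k,1,y),\,\bb(2)\bP(k,2,y)\bigr).
\]
By Observation~\ref{obs:basic}(iii), there is $\delta\in(0,1/2)$ such that $\bb(m)>1-\delta$ forces $k=m$. At such beliefs the right side is at most $\zeta W(\bb)+C$ for a constant $C$. At all other beliefs it is bounded, so the same estimate holds after enlarging $C$. Hence
\[
\E_{t+1}W(\bb_{t+1})\le\frac{\zeta\,\E_tW(\bb_t)+C}{1-h_{\max}},
\]
and $\E_tW(\bb_t)$ is bounded by a constant $\bar W$. By Markov's inequality, $\PP_t(W(\bb_t)\le2\bar W)\ge1/2$.

On this event, the odds between the two types are bounded. Let $k=k_t$, and suppose that the user stays and reports $y_k$ in each of the next $l$ rounds. The probability of this is at least a constant $2p>0$ depending on $l$. As long as the RS recommends $k$, each report lowers the odds of type $k$ by a fixed factor. For a large constant $l$, the belief in type $3-k$ would then exceed $1-\delta$, forcing a switch. So with probability at least $pS_t\ge pS_{t+l}$, the user reaches round $t+l$ and sees a switch between rounds $t$ and $t+l$.
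\end{proof}

\section{Discussion and Future Work}

We have shown that the convergence of optimal recommendations does not depend on deterministic beliefs. It holds under arbitrary finite feedback, at an exponential rate, in aligned and weakly separated instances. For engagement objectives, the worst-case amount of switching is $\Theta(c^{-3})$, so richer feedback does not change its order.

Three questions remain. First, Theorem~\ref{thm:scales} is exact for rating scales, but we do not characterize the individual instances that converge. In particular, departing bandits with category-dependent departure probabilities are covered only when they are aligned. Second, Proposition~\ref{prop:schedule} uses $O(c^{-2})$ categories, and Theorem~\ref{thm:lower} uses many more, most of them nearly identical. The largest number of switches for a fixed number of categories may be smaller. Third, the rate $\theta$ in Theorem~\ref{thm:convergence} is explicit, but the constant $C$ is not. An effective bound on $C$ would tell a planner at what depth to stop searching the tree of histories.

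\end{document}
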